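# Identity testing with a checksum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canonne and Wimmer showed that identity testing over a domain of size $n$ takes $\Theta(\log^2 n)$ samples, instead of $\Theta(\sqrt n)$, when the unknown distribution is promised to be a relabeling of the reference. We ask whether a different promise could do better. We allow any promise of the form $h(p)=h(q)$, where the checksum $h$ is an arbitrary $b$-bit function of a distribution, and we determine the tradeoff between $b$ and the number of samples. For constant distance, $\log_2\log n+O(1)$ bits bring the sample complexity down to $O(\log^2 n)$, and we locate this threshold up to $o(1)$ bits. Further bits are then almost worthless: every checksum of $n^{0.99}$ bits still requires $\Omega(\log^2 n)$ samples. The exponential gap between testing and tolerant testing also holds for every such checksum.

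## 1 Introduction

Suppose you hand a statistical model to someone for safekeeping, and keep only a few bits about it. Later you get a model back, possibly altered by a person who knows how your bits were computed. You can still draw fresh data from the source. Which bits should you have kept, and how much data do they save?

Canonne and Wimmer [CW21] give one answer. They study identity testing under *label mismatch*, where the unknown distribution $p$ over $[n]$ is promised to have the same multiset of probabilities as the reference $q$. Under this promise, $O(\log^2 n/\varepsilon^4)$ samples suffice, whereas $\Theta(\sqrt n/\varepsilon^2)$ are needed without it. The multiset is only one of many things one could remember about $p$, and their $\Omega(\log^2 n)$ lower bound is tailored to it. A shorter summary might do as well, and one that depends on the labels might do better.

We therefore optimize over all summaries. A *checksum* with $r\ge2$ values is an arbitrary map $h$ from distributions over $[n]$ to a set of size $r$. Its length is $b=\log_2 r$. A tester for $h$ is given $q$, together with i.i.d. samples from a distribution $p$ with $h(p)=h(q)$. With probability at least $2/3$, it must

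- accept if $p=q$;
- reject if $d_{\rm TV}(p,q)>\varepsilon$.

Equivalently, there is no promise, and the tester is told $h(p)$. The checksum is fixed in advance and the guarantee must hold for all pairs $(p,q)$, so random hashing does not solve the problem. Let $S(n,\varepsilon,r)$ be the least sample complexity achieved by any checksum with $r$ values.

### 1.1 Our results

Our main result gives the tradeoff between bits and samples.

**Theorem 1.1** (Theorem 3.1, informal). *For $\varepsilon\le1/8$ and $b\ll\varepsilon^5n$,*
$$S(n,\varepsilon,2^b)\asymp\frac{\sqrt n}{e^{\Theta(\varepsilon^22^b)}-1}+\frac{\log^2(n/b)}{\varepsilon^4}.$$

There are three phases. Up to constant factors, each of the first $2\log_2(1/\varepsilon)$ bits halves the sample complexity. The savings then grow doubly exponentially in $b$, until the cost reaches $\log^2n/\varepsilon^4$. From there until $b=n^{1-o(1)}$, additional bits change only the constant. Thus no checksum of $n^{0.99}$ bits, however it is designed, improves on label mismatch.

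For fixed $\varepsilon$ we find the exact rate of the second phase. Let $D(\varepsilon)$ be the least Kullback–Leibler divergence between two distributions at total variation distance $\varepsilon$.

**Theorem 1.2** (Theorem 3.2, informal). *Fix $\varepsilon\in(0,1)$ and $a>0$. If $r=(a+o(1))\ln n$, then*
$$S(n,\varepsilon,r)=n^{\frac12\max\{0,\;1-aD(\varepsilon)\}+o(1)}.$$

The transition from polynomial to polylogarithmic sample complexity therefore occurs at $\log_2\big(\ln n/D(\varepsilon)\big)+o(1)$ bits. It is attained by a checksum that ignores the labels: the entropy of a smoothed version of $p$, rounded and reduced modulo $r$.

Under label mismatch, tolerant testing is exponentially harder than testing [CW21]. This too is independent of the particular promise.

**Theorem 1.3** (Theorem 4.2, informal). *Under any $b$-bit checksum, tolerant identity testing with a small constant additive gap requires $\Omega\big(n/(b\log^2n)\big)$ samples.*

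The last bound is tight up to a factor $n^{o(1)}$ when $b=n^{o(1)}$. We do not determine the tolerant sample complexity for longer checksums, nor the dependence on $\varepsilon$ in Theorem 1.1 once $b$ exceeds $\varepsilon^5n$.

### 1.2 Previous work

Without a promise, identity testing takes $\Theta(\sqrt n/\varepsilon^2)$ samples [Pan08, VV17], and its tolerant version takes $\Theta(n/\log n)$ for a constant gap [VV11, JHW18]. Savings are known under shape restrictions [DKN15], and when the tester has a suitable prediction of $p$ [AIRS24]. An untrusted prover does not help with uniformity testing [CG18].

The closest work is [CW21]. For label mismatch, it proves the bounds $O(\log^2n/\varepsilon^4)$ and $\Omega(\log^2n/\varepsilon^2)$, and a tolerant lower bound of $\Omega(\delta^2n^{1-O(1/\log(1/\delta))})$ for additive gap $\delta$. We know of no earlier work that optimizes over the promise.

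Several of our ingredients have precedents. Bouland, Fefferman, Nirkhe and Vazirani [BFNV19] observed that cross-entropy certifies closeness in total variation when $H(p)\ge H(q)$. Cross-entropy estimates are combined with divergence tests in entropy testing [CY24, CPSY26], and our collision statistic is a variant of those in [GR00, ADK15].

For the lower bounds, we adapt two ideas of [CW21]: moving mass along geometrically spaced probability levels, and crossing two laws with matching moments. Moment matching itself is standard [VV11, WY16]. To handle an arbitrary checksum, we use the fact that conditioning a product measure has little effect on a few random coordinates, as in [Raz98]. The opposition between a convex potential and a martingale in Theorem 1.2 is analogous to the one in Pisier's work on uniform convexity [Pis75].

**Organization.** Section 2 collects standard tools. Section 3.1 constructs the checksums and testers, and Section 3.2 proves their optimality. Section 4 treats tolerant testing.

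## 2 Preliminaries

Throughout, $n,r\ge2$ and $b=\log_2r$. The entropy $H$ and the divergence $\mathrm{KL}$ use natural logarithms, and $\mathrm{kl}$ denotes the divergence between two Bernoulli laws. By data processing,
$$D(\varepsilon):=\inf\{\mathrm{KL}(p\|q):d_{\rm TV}(p,q)\ge\varepsilon\}=\inf_{\varepsilon<\alpha<1}\mathrm{kl}(\alpha\,\|\,\alpha-\varepsilon).$$
This function was studied in [Vaj70, FHT03]. It is convex by joint convexity of $\mathrm{kl}$, and hence continuous on $(0,1)$. Pinsker's inequality says that $D(\varepsilon)\ge2\varepsilon^2$.

Our hard instances are normalizations $\bar x=x/\|x\|_1$ of random positive vectors $x$. These vectors take finitely many values, so no regularity of $h$ is needed.

**Fact 2.1.** *Let $(x_i,x_i')_{i\le n}$ be independent pairs in $(0,\theta]^2$ with $\mathbb E\|x\|_1=\mathbb E\|x'\|_1=1$, and let $d=\frac12\mathbb E\|x-x'\|_1$. For $0<\gamma\le1/2$, call $(x,x')$ $\gamma$-typical if*
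$$\|x\|_1,\|x'\|_1\in[\tfrac12,\tfrac32]\qquad\text{and}\qquad|d_{\rm TV}(\bar x,\bar x')-d|<2\gamma.$$
*Then $(x,x')$ is $\gamma$-typical except with probability at most $6e^{-\gamma^2/(5\theta)}$.*

*Proof.* Each of $\|x\|_1$, $\|x'\|_1$ and $\|x-x'\|_1$ is a sum of independent terms in $[0,\theta]$, with mean at most $2$. By Bernstein's inequality, each deviates from its mean by $\gamma$ or more with probability at most $2e^{-\gamma^2/(5\theta)}$. Conclude with $\|x-\bar x\|_1=|\|x\|_1-1|$ and the triangle inequality. ∎

For a possibly random vector $x$, let $\mathcal P_M(x)$ be the law of $(N_1,\dots,N_n)$, where given $x$ the $N_i\sim\mathrm{Poi}(Mx_i)$ are independent.

**Fact 2.2.** *Let $x$ be a fixed positive vector, and let $x'$ have independent positive coordinates. Put $\mu_i=\mathbb E[x_i'-x_i]$ and $v_i=\mathbb E[(x_i'-x_i)^2]$. Then $d_{\rm TV}(\mathcal P_M(x'),\mathcal P_M(x))\le1/10$ under either of the following conditions.*

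*(a) All $\mu_i$ vanish, and $M^2\sum_iv_i\le1/10$.*

*(b) We always have $M(x_i'-x_i)^2\le x_i$, and $\sum_i\big(M\mu_i^2/x_i+M^2v_i^2/x_i^2\big)\le1/30$.*

*Proof.* (a) The second derivative of the map $z\mapsto\mathrm{Poi}(z)$ has $\ell_1$ norm at most $4$. By Taylor's formula, the $i$th marginals are within total variation distance $M^2v_i$. Sum over $i$.

(b) If $x''$ is an independent copy of $x'$, then
$$1+\chi^2\big(\mathcal P_M(x')\,\|\,\mathcal P_M(x)\big)=\prod_i\mathbb E\exp\frac{M(x_i'-x_i)(x_i''-x_i)}{x_i}.$$
Since $e^z\le1+z+z^2$ on $[-1,1]$, the product is at most $e^{1/30}$. Now use $d_{\rm TV}\le\frac12\sqrt{\chi^2}$. ∎

## 3 Testing

This section proves the following two theorems.

**Theorem 3.1.** *There is an absolute constant $c_0>0$ such that, if $0<\varepsilon\le1/8$ and $b\le c_0\varepsilon^5n$, then*
$$\Omega\Big(\frac{\sqrt n}{e^{16\varepsilon^2r}-1}+\frac{\log^2(n/b)}{\varepsilon^4}\Big)\le S(n,\varepsilon,r)\le O\Big(\frac{\sqrt n}{e^{\varepsilon^2r/24}-1}+\frac{\log^2(n/b)}{\varepsilon^4}\Big).$$

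**Theorem 3.2.** *Fix $\varepsilon,\xi\in(0,1)$. With constants depending only on $\varepsilon$ and $\xi$,*
$$S(n,\varepsilon,r)=O\big(\sqrt n\,e^{-(D(\varepsilon)-\xi)r/2}+\log^2n\big).$$
*If $n$ is sufficiently large and $(D(\varepsilon)+\xi)r\le(1-\xi)\ln n$, then also*
$$S(n,\varepsilon,r)=\Omega\big(\sqrt n\,e^{-(D(\varepsilon)+\xi)r/2}\big).$$

Theorem 1.2 follows by letting $\xi\to0$. Here we also use that $S\ge1$ for $r<n$, since two point masses then share a checksum.

When proving Theorem 3.1, we write $R=n/b$. By the choice of $c_0$, we may assume that $R$ exceeds any given absolute constant, and that
$$\varepsilon\ge R^{-1/5}\ge n^{-1/5}.\tag{1}$$

### 3.1 Upper bound

We start with short checksums. If two entropies nearly agree modulo $rw$, then they are either close or about $rw$ or more apart. A cross-entropy estimate handles the first case, and adding a collision count handles the second.

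**Proposition 3.3.** *Let $0<\eta\le1/2$ and $0<\tau<\min\{w,1\}$ satisfy $w+\tau\le D((1-\eta)\varepsilon)$. Put $K=(r-1)w-\tau$. Then*
$$S(n,\varepsilon,r)=O\Big(\frac{\sqrt{n/\eta}}{\sinh(K/2)}+\frac{\log^2(n/\eta)}{\tau^2}\Big).$$

*Proof.* Write $\tilde p(i)=(1-\eta)p(i)+\eta/n$, and define
$$h(p)=\lfloor H(\tilde p)/w\rfloor\bmod r.$$
One sample from $p$ yields one sample from $\tilde p$. Let $m$ be a sufficiently large constant times the claimed bound.

> **Algorithm 1.**
> 1. Draw $X_1,\dots,X_m$ from $\tilde p$.
> 2. Compute $\hat\Gamma=\frac1m\sum_s\ln\frac1{\tilde q(X_s)}-H(\tilde q)$.
> 3. Compute $U=\binom m2^{-1}\sum_{s<t}\frac{\mathbf 1\{X_s=X_t\}}{\tilde q(X_s)}-1$.
> 4. Reject if $|\hat\Gamma|>\tau/2$ or $U>(e^K-1)/2$. Otherwise accept.

The expectation of $\hat\Gamma$ is
$$\Gamma=\mathrm{KL}(\tilde p\|\tilde q)+H(\tilde p)-H(\tilde q).\tag{2}$$

**Claim 3.4.** *If $h(p)=h(q)$ and $d_{\rm TV}(p,q)>\varepsilon$, then $|\Gamma|\ge\tau$ or $\chi^2(\tilde p\|\tilde q)\ge e^K-1$.*

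*Proof.* Suppose $|\Gamma|<\tau$. Since $\mathrm{KL}(\tilde p\|\tilde q)\ge w+\tau$, equation (2) gives $H(\tilde q)-H(\tilde p)>w$. Thus $\lfloor H(\tilde q)/w\rfloor-\lfloor H(\tilde p)/w\rfloor$ is a positive multiple of $r$, and so $H(\tilde q)-H(\tilde p)>(r-1)w$. A second use of (2) gives $\mathrm{KL}(\tilde p\|\tilde q)>K$. Finally, $\mathrm{KL}\le\ln(1+\chi^2)$ by Jensen's inequality. ∎

It remains to show that both statistics concentrate. The summands in step 2 lie in $[0,\ln(n/\eta)]$, so $|\hat\Gamma-\Gamma|<\tau/2$ with probability at least $9/10$.

Let $\rho=\chi^2(\tilde p\|\tilde q)$, $\rho_0=e^K-1$ and $f=\tilde p/\tilde q$. Then $\mathbb EU=\rho$. The variance formula for a U-statistic of order two gives
$$\operatorname{Var}U\le\frac4m\operatorname{Var}_{\tilde p}(f)+\frac4{m^2}\sum_if(i)^2.$$
Since $\tilde q\ge\eta/n$, we have $\max_if(i)^2\le\sum_if(i)^2\le(1+\rho)n/\eta$. Moreover,
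$$\operatorname{Var}_{\tilde p}(f)\le\sum_i\tilde p(i)(f(i)-1)^2\le\rho\max_if(i).$$
Hence $\operatorname{Var}U\le4\rho\sigma+4\sigma^2$, where $\sigma=\sqrt{(1+\rho)n/\eta}\,/m$.

The function $\sqrt{1+\rho}/\rho$ is decreasing, and its value at $\rho_0$ is $1/(2\sinh(K/2))$. Our choice of $m$ therefore gives $\sigma\le\rho/200$ when $\rho\ge\rho_0$, and $\sigma\le\rho_0/200$ when $\rho=0$. By Chebyshev's inequality, with probability at least $9/10$ we have $U>\rho_0/2$ in the first case and $U\le\rho_0/2$ in the second.

If $p=q$, then $\Gamma=\rho=0$, and the algorithm accepts with probability at least $4/5$. If $p$ is far from $q$, Claim 3.4 shows that it rejects with probability at least $9/10$. ∎

A long checksum can also describe the heavy elements, which shortens the range of the logarithm being averaged.

**Proposition 3.5.** *Let $1\le k\le n$ be an integer and $\Lambda=\ln(6n/(\varepsilon k))$. There is a checksum with $\binom{n+k}k\cdot O(\Lambda/\varepsilon^2)$ values for which $O(\Lambda^2/\varepsilon^4)$ samples suffice.*

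*Proof.* Define $\tilde p$ as above with $\eta=1/2$. Let
$$A=\{i:\lfloor k\tilde p(i)\rfloor<2/\varepsilon\},\qquad\Phi(p)=\sum_{i\in A}\tilde p(i)\big(\ln(2n\tilde p(i))-1\big).$$
On $A$ we have $1/(2n)\le\tilde p(i)\le3/(\varepsilon k)$, so $\Phi(p)\in[-1,\Lambda]$. The checksum consists of $\lfloor32\Phi(p)/\varepsilon^2\rfloor$ and the vector $(\lfloor k\tilde p(i)\rfloor)_{i\le n}$. The entries of this vector sum to at most $k$, which gives the stated number of values.

Suppose $h(p)=h(q)$ and $d_{\rm TV}(p,q)>\varepsilon$, so that $\|\tilde p-\tilde q\|_1>\varepsilon$. Both distributions have the same set $A$. Its complement has at most $\varepsilon k/2$ elements, on each of which $|\tilde p-\tilde q|<1/k$. Thus $\sum_{i\in A}|\tilde p(i)-\tilde q(i)|>\varepsilon/2$. Taylor's formula and Cauchy–Schwarz give
$$B:=\sum_{i\in A}\Big(\tilde p(i)\ln\frac{\tilde p(i)}{\tilde q(i)}-\tilde p(i)+\tilde q(i)\Big)\ge\sum_{i\in A}\frac{(\tilde p(i)-\tilde q(i))^2}{2(\tilde p(i)+\tilde q(i))}\ge\frac{\varepsilon^2}{16}.$$
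The function $f(i)=\mathbf 1_A(i)\ln(2n\tilde q(i))$ is known to the tester and takes values in $[0,\Lambda]$. It satisfies
$$\mathbb E_{\tilde q}f-\mathbb E_{\tilde p}f=B-\Phi(p)+\Phi(q)\ge\varepsilon^2/32.$$
The empirical mean of $f$ detects this difference with $O(\Lambda^2/\varepsilon^4)$ samples. ∎

*Proof of the upper bound in Theorem 3.1.* If $b\le\sqrt n$, apply Proposition 3.3 with $\eta=1/2$, $w=\varepsilon^2/3$ and $\tau=\varepsilon^2/6$. The result follows from $K\ge\varepsilon^2r/12$, $2\sinh(K/2)\ge e^{K/2}-1$ and $\log n\le2\log R$.

If $b>\sqrt n$, apply Proposition 3.5 with $k=\lfloor b/(4\log_2R)\rfloor$. Then
$$\binom{n+k}k\le(2en/k)^k\le R^{2k}\le2^{b/2}.$$
By (1), we have $\Lambda=O(\log R)$, and the rest of the checksum takes $O(\log n)\le b/2$ bits. ∎

*Proof of the upper bound in Theorem 3.2.* By continuity of $D$, we can choose constants $\eta,\tau$ so small that $w:=D((1-\eta)\varepsilon)-\tau$ exceeds both $\tau$ and $D(\varepsilon)-\xi$. In Proposition 3.3 we then have $K\ge w-\tau>0$ and $K\ge(D(\varepsilon)-\xi)r-O(1)$. ∎

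### 3.2 Lower bound

Since $h$ is arbitrary, we cannot build instances that respect it by design. We instead construct random instances that satisfy the promise with probability $r^{-O(1)}$, and condition on this event. The first lemma shows that the tester cannot notice the conditioning. We state it so that it also covers tolerant testing.

**Lemma 3.6.** *Fix a checksum $h$ and a reference $q$. Let $x^0$ and $x^1$ be random vectors, each with independent coordinates in $(0,\theta]$. Let $E_j$ be the event that $\|x^j\|_1\ge1/2$, that $h(\bar x^j)=h(q)$, and that $\bar x^j$ must be accepted (for $j=0$) or rejected (for $j=1$). Suppose*
$$\Pr[E_0],\Pr[E_1]\ge e^{-5b},\qquad M\theta b\le\tfrac1{1000},\qquad d_{\rm TV}\big(\mathcal P_M(x^0),\mathcal P_M(x^1)\big)\le\tfrac1{10}.$$
*Then every tester uses more than $M/100$ samples.*

*Proof.* Let $\pi=\bigotimes_i\pi_i$ be the law of $x^j$, and let $\nu$ be its law given $E_j$. By the chain rule, the numbers
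$$a_i=\mathbb E_\nu\,\mathrm{KL}\big(\nu(x^j_i\in\cdot\mid x^j_{<i})\,\|\,\pi_i\big)$$
sum to $\mathrm{KL}(\nu\|\pi)=\ln(1/\Pr[E_j])\le5b$. For $T\subseteq[n]$, the chain rule and convexity bound the divergence between the marginals on $T$:
$$\mathrm{KL}(\nu_T\|\pi_T)\le\sum_{i\in T}a_i.$$

The Poisson counts can be generated by thinning, with the $N_i^*$ independent of each other and of $x^j$:
$$N_i^*\sim\mathrm{Poi}(M\theta),\qquad N_i\sim\mathrm{Bin}(N_i^*,x^j_i/\theta).\tag{3}$$
This procedure reads $x^j$ only on the set $T=\{i:N_i^*>0\}$, which contains each index with probability at most $M\theta$. By data processing,
$$\mathrm{KL}\big(\mathcal P_M(x^j\mid E_j)\,\|\,\mathcal P_M(x^j)\big)\le5M\theta b\le\tfrac1{200}.$$
By Pinsker's inequality, conditioning moves each law of counts by at most $1/20$ in total variation. The two conditioned laws are therefore within $1/5$ of each other.

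Suppose a tester uses $m\le M/100$ samples. Necessarily $m\ge1$, as instances of both kinds exist. Given the counts, list the corresponding elements in uniformly random order. Run the tester on the first $m$ of them, and reject if there are fewer.

Given $x^j$, the list consists of i.i.d. samples from $\bar x^j$. On $E_j$, its length is Poisson with mean at least $50m$, so by Chebyshev's inequality it is too short with probability at most $0.03$. The acceptance probabilities under the two conditioned laws thus differ by at least $1/3-0.03>1/5$, a contradiction. ∎

The second lemma gives one way to meet the promise often enough.

**Lemma 3.7.** *Let $x,x'$ be i.i.d. conditionally on a random variable $J$. Suppose $(x,x')$ is $\gamma$-typical except with probability at most $1/(400r)$. Then, with probability at least $7/10$ over $x$,*
$$\Pr\big[h(\bar x')=h(\bar x)\text{ and }(x,x')\text{ is }\gamma\text{-typical}\mid x\big]\ge\frac1{40r}\ge e^{-5b}.$$

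*Proof.* Let $\pi_J$ be the conditional law of $h(\bar x)$ given $J$. Since there are only $r$ values, the event $\pi_J(h(\bar x))<1/(10r)$ has probability at most $1/10$. By Markov's inequality, with probability at least $4/5$ over $x$, this event has conditional probability at most $1/2$ given $x$. For such $x$,
$$\Pr[h(\bar x')=h(\bar x)\mid x]=\mathbb E[\pi_J(h(\bar x))\mid x]\ge\frac1{20r}.$$
Markov's inequality also shows that, with probability at least $9/10$ over $x$, the pair is atypical with conditional probability at most $1/(40r)$. ∎

We can now prove the part of Theorem 3.1 that dominates for long checksums.

**Proposition 3.8.** *Under the hypotheses of Theorem 3.1, $S(n,\varepsilon,r)=\Omega(\log^2R/\varepsilon^4)$.*

*Proof.* Each element will move at random between adjacent probability levels, with almost no drift. Put
$$\delta=16\varepsilon\le2,\qquad\lambda=1+\delta,\qquad L=\Big\lfloor\frac{\ln R}{40\ln\lambda}\Big\rfloor=\Theta\Big(\frac{\log R}\varepsilon\Big).$$
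For $j\in\mathbb Z$, let $g_j=\max\{0,L-|j-L|\}^2$. These weights sum to $G=(2L^3+L)/3$. Let $J$ have law $\Pr[J=j]=g_j\lambda^{-j}/Q$, where $Q$ is the normalizing constant, and let $B,B'$ be independent fair bits. Define
$$X=\frac{\lambda^{J+B}}\omega,\qquad X'=\frac{\lambda^{J+B'}}\omega,\qquad\omega=\mathbb E\lambda^{J+B}=\frac{G(1+\lambda)}{2Q}\ge1.$$
Then $X$ and $X'$ are i.i.d. given $J$, have mean $1$, and are at most $\lambda^{2L}\le R^{1/20}$. They satisfy
$$|X'-X|\le\delta X,\qquad\tfrac12\mathbb E|X-X'|=\frac\delta{2(1+\lambda)}\ge2\varepsilon.\tag{4}$$

**Claim 3.9.** $\mathbb E\big[(\mathbb E[X'\mid X]-X)^2/X\big]\le\delta^2/L^2$.

*Proof.* For $1\le\ell\le2L$, write $s_\ell=g_\ell+\lambda g_{\ell-1}$. The event $J+B=\ell$ has probability $\lambda^{-\ell}s_\ell/(2Q)$. Given this event, $B=0$ with probability $g_\ell/s_\ell$, and then $X'/X-1$ has mean $\delta/2$. Otherwise $X'/X-1$ has mean $-\delta/(2\lambda)$. Hence
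$$\mathbb E[X'/X-1\mid J+B=\ell]=\frac{\delta(g_\ell-g_{\ell-1})}{2s_\ell},$$
and the expectation in the claim equals
$$\frac{\delta^2}{4G(1+\lambda)}\sum_{\ell=1}^{2L}\frac{(g_\ell-g_{\ell-1})^2}{s_\ell}.$$
Since $|\sqrt{g_\ell}-\sqrt{g_{\ell-1}}|=1$, every summand is at most $2$. The whole expression is at most $\delta^2L/(2G)\le\delta^2/L^2$. ∎

Let $(x_i,x_i')$ be $n$ independent copies of $(X/n,X'/n)$. Put $\theta=R^{1/20}/n$ and $\gamma=\varepsilon/2$. By (1), $\varepsilon^2/\theta\ge bR^{11/20}$, so Fact 2.1 bounds the probability of an atypical pair by $1/(400r)$. By (4), every typical pair has $d_{\rm TV}(\bar x,\bar x')>\varepsilon$.

Given $x$, the coordinates of $x'$ are independent. Let $\mu_i,v_i$ be their conditional moments, as in Fact 2.2. By Claim 3.9 and Markov's inequality, $\sum_i\mu_i^2/x_i\le10\delta^2/L^2$ with probability at least $9/10$. Fix an $x$ that satisfies both this inequality and the conclusion of Lemma 3.7.

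Take $M=L^2/(600\delta^2)=\Theta(\log^2R/\varepsilon^4)$. Using (1), (4) and $n\ge R$, we obtain
$$M\theta b=O(R^{-3/20}\log^2R),\qquad\frac{M(x_i'-x_i)^2}{x_i}\le4M\theta,$$
$$\sum_i\frac{M\mu_i^2}{x_i}\le\frac1{60},\qquad\sum_i\frac{M^2v_i^2}{x_i^2}\le M^2\delta^4n\theta^2=O(R^{-1/10}\log^4R).$$
Since $R$ is large, Fact 2.2(b) applies. So does Lemma 3.6, with $q=\bar x$, $x^0=x$ and $x^1=x'$. Every tester therefore uses more than $M/100$ samples. ∎

For short checksums we use a different construction. We perturb the uniform distribution $r$ times in succession, each time without bias. Two of the resulting $r+1$ distributions must share a checksum.

**Lemma 3.10.** *Let $0<\gamma\le1/2$. Let $1=X_0,X_1,\dots,X_r$ be a finitely valued martingale in $(0,\Lambda]$ with $\mathbb E|X_{s+1}-X_s|\ge2\varepsilon+4\gamma$ for all $s<r$. Suppose $n\ge C\Lambda b^2/\gamma^2$, where $C$ is a sufficiently large absolute constant.*

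*(a) We have $S(n,\varepsilon,r)=\Omega(\sqrt{n/\Lambda})$.*

*(b) Suppose also that all $X_t$ lie in $[1/4,4]$, and that $\mathbb E[(X_t-X_s)^2\mid X_0,\dots,X_s]\le W$ always holds for $s<t$. Then $S(n,\varepsilon,r)=\Omega(\min\{\sqrt n/W,\;n/b\})$.*

*Proof.* Run $n$ independent copies of the martingale, and let $x^{(t)}$ be the vector of their values at time $t$, divided by $n$. By the pigeonhole principle, there are fixed $s<t$ with
$$\Pr\big[h(\bar x^{(s)})=h(\bar x^{(t)})\big]\ge\binom{r+1}2^{-1}\ge r^{-2}.$$
Jensen's inequality gives $\mathbb E|X_t-X_s|\ge\mathbb E|X_{s+1}-X_s|$. A $\gamma$-typical pair $(x^{(s)},x^{(t)})$ is therefore more than $\varepsilon$ apart after normalization. By Fact 2.1, the pair is atypical with probability at most $1/(2r^2)$.

We can thus fix a history up to time $s$, given which the pair is typical and has equal checksums with probability at least $1/(2r^2)\ge e^{-5b}$. Now $x=x^{(s)}$ is fixed, with $\|x\|_1\in[1/2,3/2]$. The vector $x'=x^{(t)}$ has independent coordinates and mean $x$. We apply Lemma 3.6 with $q=\bar x$, $x^0=x$ and $x^1=x'$.

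For (a), take $\theta=\Lambda/n$ and $M=\frac14\sqrt{n/\Lambda}$. Since $v_i\le\theta x_i$, we have $M^2\sum_iv_i\le3/32$, and Fact 2.2(a) applies. The hypothesis on $n$ gives $M\theta b\le1/1000$.

For (b), take $\theta=4/n$. Then $(x_i'-x_i)^2/x_i\le64/n$ and $\sum_iv_i^2/x_i^2\le16W^2/n$. Fact 2.2(b) and Lemma 3.6 apply when $M$ is a small constant times $\min\{\sqrt n/W,\,n/b\}$. ∎

Our martingales are stopped products. Let $Z_1,Z_2,\dots$ be independent copies of a positive, two-valued variable $Z$ with mean $1$, and let $Y_t=Z_1\cdots Z_t$. For a stopping time $T$, set $X_t=Y_{\min\{t,T\}}$. Let $\Pr^*$ be the law under which the $Z_t$ are i.i.d. with $\Pr^*[Z=z]=z\Pr[Z=z]$. Then, for $s<r$,
$$\mathbb E|X_{s+1}-X_s|=\mathbb E|Z-1|\cdot\mathbb E[Y_s\mathbf 1\{T>s\}]\ge\mathbb E|Z-1|\cdot{\Pr}^*[T>r].\tag{5}$$

*Proof of the lower bound in Theorem 3.1.* Let $Z=1\pm4\varepsilon$ with equal probabilities, and put $V=\operatorname{Var}Y_r=(1+16\varepsilon^2)^r-1$. Then
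$$16\varepsilon^2r\le V\le e^{16\varepsilon^2r}-1.$$
Given Proposition 3.8, it suffices to prove $S=\Omega(\sqrt n/V)$ when $V\le\sqrt n$. In that case (1) gives $b\le\log_2n$.

We will choose $T$ so that $\Pr^*[T\le r]\le1/4$, and so that $X_t\le\Lambda$ for some $\Lambda=O(\sqrt n)$. By (5), Lemma 3.10 then applies with $\gamma=\varepsilon/4$, because $\Lambda b^2/\gamma^2=O(n^{9/10}\log^2n)$.

If $V\ge1/36$, stop when $Y_t>4(1+V)$. Under $\Pr^*$, the process $Y_t$ is a submartingale with $\mathbb E^*Y_r=1+V$, so Doob's inequality gives $\Pr^*[T\le r]\le1/4$. We may take $\Lambda=6(1+V)$. Part (a) gives $S=\Omega(\sqrt{n/(1+V)})=\Omega(\sqrt n/V)$.

If $V<1/36$, stop when $|Y_t-1|>1/2$, so that $X_t\in[1/4,9/4]$. By Kolmogorov's inequality,
$${\Pr}^*[T\le r]=\mathbb E[Y_T\mathbf 1\{T\le r\}]\le\tfrac94\cdot4V\le\tfrac14.$$
Each increment of $X_t$ has magnitude at most $6\varepsilon$, so part (b) applies with $W=36\varepsilon^2r\le9V/4$. Since $\sqrt n/V\le n^{9/10}\le n/b$, it again gives $S=\Omega(\sqrt n/V)$. ∎

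*Proof of the lower bound in Theorem 3.2.* Write $\kappa=D(\varepsilon)+\xi$. By continuity of $D$, there are $\varepsilon<\varepsilon_1<\alpha<1$ with $\mathrm{kl}(\alpha\|\alpha-\varepsilon_1)<\kappa$. Let $Z$ be the likelihood ratio of $\mathrm{Bern}(\alpha)$ to $\mathrm{Bern}(\alpha-\varepsilon_1)$, evaluated at a sample from the latter. Then
$$\mathbb EZ=1,\qquad\mathbb E|Z-1|=2\varepsilon_1,\qquad\mathbb E^*\ln Z<\kappa.$$
By the strong law of large numbers, $\sup_{t\ge0}(\ln Y_t-\kappa t)$ is finite $\Pr^*$-almost surely. Choose a constant $A\ge0$ that bounds this supremum with $\Pr^*$-probability at least $(\varepsilon+\varepsilon_1)/(2\varepsilon_1)$.

Stop when $Y_t>e^{A+\kappa r}$. By (5), each increment of $X_t$ has expected magnitude at least $\varepsilon+\varepsilon_1$. For large $n$, Lemma 3.10(a) applies with $\gamma=(\varepsilon_1-\varepsilon)/4$ and $\Lambda=O(e^{\kappa r})=O(n^{1-\xi})$. It gives $S=\Omega(\sqrt n\,e^{-\kappa r/2})$. ∎

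**Remark 3.11** (Label mismatch as a checksum). The multiset of probabilities takes infinitely many values, but the proof of Proposition 3.8 encounters at most $(n+1)^{2L}$ of them. That proof therefore covers label mismatch, with $b=\lceil\sqrt n\rceil$, whenever $Cn^{-1/10}\le\varepsilon\le1/8$ for a large enough constant $C$. In this range, label mismatch has the same sample complexity, up to constants, as the best checksum of $\sqrt n$ bits.

## 4 Tolerant testing

We keep the promise $h(p)=h(q)$. The tester must now accept when $d_{\rm TV}(p,q)\le\varepsilon$ and reject when $d_{\rm TV}(p,q)>\varepsilon+\delta$.

### 4.1 Upper bound

Discarding the checksum leaves the following known bound.

**Theorem 4.1** ([VV11, JHW18]). *For every fixed $\delta>0$, $O(n/\log n)$ samples suffice for tolerant identity testing with gap $\delta$, for every $\varepsilon$ and every reference over $[n]$.*

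### 4.2 Lower bound

A checksum of $b$ bits improves on this by a factor of at most $O(b\log n)$.

**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $n$, there is $\varepsilon\in(0,1)$ such that, under any checksum with $b\le cn/\log^2n$, tolerant testing with parameters $\varepsilon$ and $\delta=10^{-4}$ requires $\Omega\big(n/(b\log^2n)\big)$ samples.*

*Proof.* Let $k=\lceil\ln n\rceil$. We need two laws that share $k$ moments, but whose distribution functions remain a constant distance apart.

**Claim 4.3.** *There are probability laws $\nu_+,\nu_-$ with disjoint finite supports in $[0,k^2]$, the same first $k$ moments, and mean at most $5$, whose distribution functions satisfy $\int(F_+-F_-)^2\ge1/192$.*

*Proof.* On the set $\mathcal T=\{0,\frac13,\frac23\}\cup\{1^2,\dots,k^2\}$, define
$$u(t)=\frac{(k!)^2}{\prod_{t'\in\mathcal T\setminus\{t\}}(t-t')}.$$
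Up to scale, these are the coefficients of a divided difference on $k+3$ points. Hence $\sum_tu(t)t^i=0$ for $0\le i\le k$. We use the two relations
$$\prod_{j\ge2}(1-j^{-2})=\tfrac12,\qquad\prod_{0\le i\le k,\ i\ne j}|j^2-i^2|=\tfrac12(k-j)!\,(k+j)!\ge\tfrac12(k!)^2\quad(1\le j\le k).$$
Together with $(j^2-\frac13)(j^2-\frac23)\ge\frac29j^4$, they give
$$|u(0)|=\tfrac92,\qquad|u(\tfrac13)|,\,|u(\tfrac23)|\le27,\qquad|u(j^2)|\le9/j^4.$$

The positive and negative parts of $u$ thus have a common total mass $Q\in[9/2,36]$, and $\sum_tt|u(t)|\le45$. Let $\nu_\pm$ be these two parts divided by $Q$. Their common mean is at most $45/(2Q)\le5$. On $[0,1/3)$ we have $|F_+-F_-|=9/(2Q)\ge1/8$, which bounds the integral. ∎

Pick a uniformly random sign $\sigma$, and draw $Y,Y^0$ independently from $\nu_\sigma$. Draw $Y^1$ from $\frac12(\nu_++\nu_-)$, independently of everything else. Two independent draws from a distribution function $F$ are at expected distance $2\int F(1-F)$. Therefore
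$$\mathbb E|Y-Y^1|-\mathbb E|Y-Y^0|=\frac12\int(F_+-F_-)^2\ge\frac1{384}.$$

Let $\omega=1+\mathbb EY\in[1,6]$, and let $(x_i,x_i^0,x_i^1)$ be $n$ independent copies of
$$\frac1{\omega n}\,(1+Y,\;1+Y^0,\;1+Y^1).$$
All coordinates lie in $(0,\theta]$, where $\theta=(1+k^2)/n$. The numbers $d_j=\frac12\mathbb E\|x-x^j\|_1$ satisfy $d_1-d_0\ge1/4608$. Set $\gamma=10^{-5}$ and $\varepsilon=d_0+2\gamma$. For the reference $\bar x$, the distribution $\bar x^0$ must be accepted whenever $(x,x^0)$ is $\gamma$-typical, and $\bar x^1$ must be rejected whenever $(x,x^1)$ is $\gamma$-typical.

If $c$ is small enough, Fact 2.1 shows that each pair is atypical with probability at most $1/(400r)$. The vectors $x,x^0$ are i.i.d. given the signs, and $x,x^1$ are i.i.d. Since $7/10+7/10>1$, we can fix an $x$ for which the conclusion of Lemma 3.7 holds for both pairs.

The supports of $\nu_\pm$ are disjoint, so $x$ determines the signs. Given $x$, each of $x^0$ and $x^1$ has independent coordinates, and $x_i^0$ and $x_i^1$ have the same first $k$ moments.

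Take $M=1/(1000\theta b)$ and generate the counts by (3). Given any value $N_i^*\le k$, the law of $N_i$ depends only on these $k$ moments. Hence
$$d_{\rm TV}\big(\mathcal P_M(x^0),\mathcal P_M(x^1)\big)\le n\Pr[\mathrm{Poi}(M\theta)>k]\le\frac n{(k+1)!}\le\frac1{10}.$$
By Lemma 3.6, every tester uses more than $M/100=\Omega(n/(b\log^2n))$ samples. ∎
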